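# Kernel Logistic Regression and Its Path to the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

On separable data, the normalized fit of kernel logistic regression (KLR) tends to the support vector machine (SVM) as the regularization is removed. We strengthen this limit theorem to an inequality that governs the whole path and involves neither the sample size $n$ nor the dimension. If the margin is $\gamma$, the cosines of the angles between successive fits have product at least $\gamma$. The inequality is complete: every finite configuration it allows is approximated by some KLR path. We also show that the greatest possible length of the normalized path is of order $\sqrt{\ln n\,\ln(1/\gamma)}$, whereas for the exponential loss and fixed $\gamma$ it is $O(\sqrt{\ln\ln n})$. Finally, we show that the import vector machine (IVM) with penalty $\lambda$ maximizes the margin once it has about $\ln^2(1/\lambda)/(2\gamma^4)$ import points. This threshold is sharp up to a factor $1-O(\gamma^2)$.

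**Keywords:** classification, import vector machines, kernel methods, logistic regression, margin, regularization path, support vector machines.

## 1 Introduction

Consider a two-class problem with training data $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$, where $y_i\in\{-1,1\}$. Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$, such as the radial basis kernel, and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Kernel logistic regression (KLR) chooses the function $f_s\in\mathcal H_K$ with the smallest negative log-likelihood subject to $\|f\|\le s$. Zhu & Hastie (2005, Theorem 1) proved that, on separable data, $f_s/s$ converges as $s\to\infty$ to the margin-maximizing support vector machine (SVM).

That theorem describes the end of the path for one fixed data set. It does not say how often, or how far, the classifier can change on the way. Nor does it cover the import vector machine (IVM), the sparse approximation to KLR introduced in the same paper. In this paper, we address both questions, with matching upper and lower bounds. The main result is an inequality between any two fits on the path. It implies the limit theorem, holds for any distribution of the data, and characterizes the shapes that the path can take.

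In section (2), we review earlier work, state the inequality and its converse, and find the worst-case length of the path. In section (3), we treat the IVM. In section (4), we extend the inequality to the multi-class case. All proofs are in the Appendix.

## 2 Kernel logistic regression and the margin

Let $\ell(u)=\ln(1+e^{-u})$. The KLR problem is

$$\min_{\|f\|\le s}L(f),\qquad L(f)=E\,\ell(Yf(X)).\tag{1}$$

Usually $E$ is the average over the training data, but in Theorem 1 it may be the expectation under any distribution for which the functions in $\mathcal H_K$ are measurable. Theorem 1 also allows an unpenalized constant term. In that case $L(f)=\min_{\beta_0}E\,\ell(Y(\beta_0+f(X)))$, and we assume that the smaller class has probability $\pi>0$. Elsewhere we take $\beta_0=0$.

The maximal margin is

$$\gamma=\sup_{\|f\|\le1,\ \beta_0}\ \operatorname{ess\,inf}\,Y(\beta_0+f(X)).$$

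The data are *separable* if $\gamma>0$. The supremum is then attained by a unique unit vector $v^*$, the SVM direction.

The convergence of $f_s/s$ to $v^*$ has been extended in several ways. Rosset *et al.* (2004) allowed other losses and norms, and Wei *et al.* (2019) and Nacson *et al.* (2019) allowed nonlinear homogeneous models. Soudry *et al.* (2018) and Ji & Telgarsky (2021) obtained rates for gradient descent. Ji *et al.* (2020) and Wu *et al.* (2025) related gradient descent to the regularization path. The statements about the SVM in these papers concern the limit, or the distance to it, and their rates depend on $n$ or on the particular data.

Theorem 2 below shows that such dependence is unavoidable. We therefore bound the fluctuations of the path, as is done for the mean ergodic theorem, which also has no uniform rate (e.g., Avigad & Rute, 2015).

### 2.1 KLR as a sequence of support vector machines

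Call $s>0$ *admissible* if the ball $\|f\|\le s$ contains no unconstrained minimizer of $L$. For admissible $s$, problem (1) has a unique solution $f_s$, of norm $s$. Define

$$v(s)=\frac{f_s}{s},\qquad M(s)=\ell^{-1}(L(f_s)),\qquad D(s)=\frac{M(s)}{s}.\tag{2}$$

Thus $D(s)$ is a smoothed margin. Lyu & Li (2020) and Ji & Telgarsky (2021) used a similar quantity, built from the summed loss, which lies below the true margin. Ours is built from the average loss and lies above it.

**Theorem 1** *For all admissible $s<t$, whether or not the data are separable,*

$$\langle v(s),v(t)\rangle\ \ge\ \frac{D(t)}{D(s)}\ >\ 0.\tag{3}$$

*Suppose the data are separable. Then every $s>0$ is admissible, and as $s\to\infty$ we have $D(s)\downarrow\gamma$ and $v(s)\to v^*$ in norm. With $v(\infty)=v^*$, every sequence $0<s_0<\dots<s_k\le\infty$ satisfies*

$$\prod_{j=1}^k\langle v(s_{j-1}),v(s_j)\rangle\ge\frac{\gamma}{D(s_0)},\qquad \sum_{j=1}^k\|v(s_j)-v(s_{j-1})\|^2\le2\ln\frac{D(s_0)}{\gamma}.\tag{4}$$

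*Here $D(s_0)\le1$ without the constant term, and $D(s_0)\le1+\ln(2/\pi)/s_0$ with it.*

Without the constant term, it follows that the fit can make at most $\ln\gamma/\ln\cos\theta$ successive turns through an acute angle $\theta$ or more, however large the training set is.

Inequality (3) says that $v(t)$ is exactly the SVM direction, with margin $D(t)$, for the positively labeled points $\{D(s)v(s):s\le t\}$. So the KLR path has the geometry of an SVM fitted to a growing data set. The next theorem shows that it has no further constraint.

**Theorem 2** *Let $v_1,\dots,v_k$ be unit vectors in a Euclidean space, and let $1\ge D_1\ge\dots\ge D_k>0$ satisfy $\langle v_i,v_j\rangle\ge D_j/D_i$ for $i<j$. For every $\epsilon>0$ there is a finite training set in the unit ball with the following properties under the linear kernel. Its margin is $D_k$, its SVM direction is $v_k$, and there are radii $1/\epsilon<s_1<\dots<s_k$ with*

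$$\|v(s_j)-v_j\|+|D(s_j)-D_j|<\epsilon,\qquad j=1,\dots,k.$$

For example, let $v_0,\dots,v_k$ alternate between two unit vectors with inner product $\gamma^{1/k}$, and let $D_j=\gamma^{j/k}$. The product in (4) is then $\gamma$, and the sum is $2k(1-\gamma^{1/k})\to2\ln(1/\gamma)$. Hence both bounds are best possible, even in the plane. The same example shows that no bound free of $n$ holds if the exponent 2 is replaced by a smaller one.

### 2.2 Length of the path

The exponent 1 corresponds to the length of the path, which is the supremum of $\sum_j\|v(s_j)-v(s_{j-1})\|$ over increasing sequences. For a general smooth convex objective, a bounded ridge path can have infinite length (Bolte & Pauwels, 2022). For KLR, we can say how fast the length may grow with $n$.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for $\gamma\le1/20$ and $n\ge1/\gamma$, the supremum of the length of $v$ over all kernels and training sets with at most $n$ points and margin at least $\gamma$ lies between*

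$$c_1\sqrt{\ln n\,\ln(1/\gamma)}\qquad\text{and}\qquad c_2\sqrt{\ln n\,\ln(1/\gamma)}.$$

*The lower bound already holds for the linear kernel in three dimensions. If $\ell(u)$ is replaced by $e^{-u}$, the length is at most $6+\sqrt{\ln(1/\gamma)\ln(2\gamma^{-2}\ln2n)}$.*

Ji *et al.* (2020) asked for a finer picture that distinguishes the logistic loss from the exponential loss. Theorem 3 gives one distinction: the two paths have the same limit, but the worst-case length grows like $\sqrt{\ln n}$ for the first and at most like $\sqrt{\ln\ln n}$ for the second. Our construction uses the bounded derivative of the logistic loss, which lets KLR ignore a rare misclassified point for a long time and then react abruptly.

## 3 Import vector machines

The IVM approximately minimizes

$$H(f)=L(f)+\frac\lambda2\|f\|^2$$

by restricting $f$ to the span of $\{K(\cdot,\mathbf x_i):\mathbf x_i\in\mathcal S\}$. The basic algorithm (Zhu & Hastie, 2005, Algorithm 1) starts from $\mathcal S=\emptyset$. At each step it adds the training point that gives the smallest restricted minimum of $H$. Let $f^{(m)}$ be the fit with $m$ import points, with ties broken arbitrarily, and let $f^{(m)}$ be the full fit when $m\ge n$.

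Zhu & Hastie observed in simulations that the number of import points stays about the same as $n$ grows. Shalev-Shwartz *et al.* (2010) and Axiotis & Sviridenko (2023) bounded the logistic loss reached by greedy selection, in terms of the $L_1$ norm of a comparison vector. Those bounds do not control the norm of the fit in $\mathcal H_K$, which is needed for a statement about its margin.

**Theorem 4** *Let $T=\ln(1/\lambda)$.*

*(a) There is an absolute constant $c_3$ with the following property. If the margin is at least $\gamma$, $T\ge3$ and $0<\delta\le1$, then $H(f^{(m)})\le(1+\delta)\min H$ whenever*

$$m\ \ge\ \gamma^{-4}\Big[T^2-\tfrac12(T-\ln n)_+^2+c_3T(\ln T+1/\delta)\Big].\tag{5}$$

*Now fix $\gamma$ and $\kappa>0$, and let $\lambda\to0$, with $n$ and $m$ varying so that $\ln n=o(T)$.*

*(b) If $\kappa>1/(2\gamma^4)$ and $m\ge\kappa T^2$, then $\big\|f^{(m)}/\|f^{(m)}\|-v^*\big\|\to0$, uniformly over kernels and training sets with margin at least $\gamma$.*

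*(c) Suppose $\gamma^2<1/3$, $\kappa<(1-\gamma^2)(1-3\gamma^2)/(2\gamma^4)$ and $2\le m\le\min(\kappa T^2,n-2)$. Then there are training sets with margin $\gamma$ and only three support points on which $\langle f^{(m)}/\|f^{(m)}\|,v^*\rangle\to0$.*

Dropping the negative term in (5) gives a bound free of $n$, which supports the observation of Zhu & Hastie for data with a fixed margin. Part (b) shows that their limit theorem survives severe compression: with $T=\ln^2n$, for instance, $O(\gamma^{-4}\ln^4n)$ of the $n$ basis functions suffice. By part (c), with slightly fewer the fit can be almost orthogonal to the SVM.

## 4 Multi-class case

Suppose there are $C$ classes. Let $\mathbf f=(f_1,\dots,f_C)$, $\|\mathbf f\|^2=\sum_c\|f_c\|^2$, and

$$L(\mathbf f)=E\ln\Big(1+\sum_{c\ne Y}e^{-(f_Y(X)-f_c(X))}\Big).$$

The margin of $\mathbf f$ is $\operatorname{ess\,inf}\min_{c\ne Y}(f_Y(X)-f_c(X))$. Let $\gamma$ be its maximum over the unit ball, and let $v^*$ be the maximizer when $\gamma>0$. Define $v$, $M$ and $D$ by (2), with $\ell$ replaced by $\ln(1+(C-1)e^{-u})$.

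**Theorem 5** *Theorem 1 holds for multi-class KLR without constant terms, with the bound $D(s_0)\le\sqrt2$.*

This strengthens Theorem 2 of Zhu & Hastie (2005). The sum in (4) is at most $\ln(2/\gamma^2)$, whatever the number of classes.

## 5 Discussion

The connection between KLR and the SVM holds along the entire path. After a rescaling, the level sets of the negative log-likelihood shrink monotonically to the feasible set of the SVM, and each KLR fit is the shortest vector in one of them. This structure gives both the limit theorem and the exact limits on fluctuation.

The factor $\ln^2(1/\lambda)$ in Theorem 4 is caused by the greedy selection rule. Coreset methods reach margin $(1-\epsilon)\gamma$ with $O(1/(\epsilon\gamma^2))$ points (Gärtner & Jaggi, 2009; Clarkson, 2010). The IVM can instead be drawn to a cluster of nearly identical points, each of which offers a small gain.

Our lower bounds are worst-case statements for the linear kernel, and typical data may behave much better. Theorem 4 covers the basic IVM algorithm only, not its one-step Newton approximation. We have not closed the factor $(1-\gamma^2)(1-3\gamma^2)$ between parts (b) and (c).

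## Appendix

We write $z_i=y_iK(\cdot,\mathbf x_i)$, so that $\|z_i\|\le1$ and $y_if(\mathbf x_i)=\langle f,z_i\rangle$. In examples we specify only the $z_i$. They are realized by the linear kernel with arbitrary labels and $\mathbf x_i=y_iz_i$. We often use $e^{-u}/2\le\ell(u)\le e^{-u}$ for $u\ge0$.

### Proof of Theorem 1

The following lemma is a comparison of means in the spirit of Hardy *et al.* (1934, Chapter 3). The usual concavity condition fails for negative arguments, but a tangent bound still holds.

**Lemma 6** *Let $\ell_a(u)=\ln(1+ae^{-u})$ with $a>0$. Let $M>0$ and $0<\theta<1$, and let $U$ be a bounded random variable. If $E\ell_a(U)\le\ell_a(M)$, then $E\ell_a(\theta U)\le\ell_a(\theta M)$.*

**Proof** Let $R(u)=\ell_a'(\theta u)/\ell_a'(u)=(a+e^u)/(a+e^{\theta u})$. Then $R(u)\le1=R(0)$ for $u\le0$. For $u\ge0$,

$$(\ln R)'(u)=\frac{e^u}{a+e^u}-\theta\frac{e^{\theta u}}{a+e^{\theta u}}>0.$$

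Hence $R(u)-R(M)$ has the sign of $u-M$. The function $\ell_a(\theta u)-\theta R(M)\ell_a(u)$ has derivative $\theta\ell_a'(u)(R(u)-R(M))$, so it is largest at $u=M$. That is,

$$\ell_a(\theta u)\le\ell_a(\theta M)+\theta R(M)\,(\ell_a(u)-\ell_a(M)).$$

Now take expectations. □

For $M>0$ let $\mathcal A_M=\{g:L(Mg)\le\ell(M)\}$. These sets are closed and convex, because $L$ is convex and Lipschitz. Let

$$\mathcal A_\infty=\{g:\ Y(\beta_0+g(X))\ge1\text{ almost surely, for some }\beta_0\},$$

with $\beta_0=0$ if there is no constant term.

**Lemma 7** *The sets $\mathcal A_M$ decrease as $M$ increases, and their intersection is $\mathcal A_\infty$.*

**Proof** If $g\in\mathcal A_M$, choose $\beta_M$ with

$$E\,\ell\big(MY(\beta_M+g(X))\big)\le\ell(M).\tag{6}$$

Lemma 6 gives $g\in\mathcal A_{\theta M}$ for $0<\theta<1$. The inclusion $\mathcal A_\infty\subset\mathcal A_M$ is clear.

Suppose $g$ lies in every $\mathcal A_M$. For large $M$ we have $|\beta_M|\le\|g\|$, since otherwise a whole class is misclassified and the left side of (6) is at least $\pi\ln2$. Let $\beta_M\to\beta_0$ along a sequence $M\to\infty$. Suppose $Y(\beta_0+g(X))\le1-2\epsilon$ with probability $p>0$, for some $\epsilon\in(0,1)$. Then the left side of (6) is eventually at least $p\,\ell((1-\epsilon)M)>\ell(M)$, a contradiction. So $g\in\mathcal A_\infty$. □

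The rest is the classical argument for projections onto nested convex sets. Problem (1) has a solution by weak compactness. If $s$ is admissible, no solution is interior to the ball, because an interior solution would be a global minimizer. So $f_s$ is the unique shortest vector in $\{f:L(f)\le L(f_s)\}$. For the same reason, $L(f_s)<L(0)\le\ln2$, and $L(f_s)$ is strictly decreasing in $s$. Thus $M(s)$ is positive and strictly increasing. It is continuous because $L$ is Lipschitz.

Put $g_s=f_s/M(s)=v(s)/D(s)$. This is the shortest vector in $\mathcal A_{M(s)}$. For $t>s$, Lemma 7 gives $g_t\in\mathcal A_{M(s)}$, and therefore

$$\langle g_t-g_s,g_s\rangle\ge0.\tag{7}$$

This is (3). In particular, $D$ is nonincreasing.

Suppose the data are separable. Then $\inf L=0$ is not attained, so every $s$ is admissible. The shortest vector in $\mathcal A_\infty$ is $v^*/\gamma$. Hence $\|g_s\|\le1/\gamma$ and $M(s)\ge\gamma s\to\infty$. By (7),

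$$\|g_t-g_s\|^2\le\|g_t\|^2-\|g_s\|^2,$$

so $g_s$ converges in norm. Its limit lies in every $\mathcal A_M$ and has norm at most $1/\gamma$. By Lemma 7, the limit is $v^*/\gamma$. Thus $v(s)\to v^*$, $D(s)\downarrow\gamma$, and (3) extends to $t=\infty$.

Multiplying the inequalities (3) gives the first part of (4). The second follows because unit vectors with inner product $c>0$ are at squared distance $2(1-c)\le-2\ln c$.

Finally, $|f_s(\mathbf x)|\le s$. Without the constant term this gives $L(f_s)\ge\ell(s)$, so $D(s)\le1$. With it, one class has $y\beta_0\le0$, so $e^{-M(s)}\ge L(f_s)\ge\pi e^{-s}/2$. □

### Proof of Theorem 2

Let $z_j=D_jv_j$ and $G_j=v_j/D_j$. Then $G_j$ is the shortest vector in the half-space $\langle g,z_j\rangle\ge1$. By hypothesis, $\langle G_j,z_i\rangle\ge1$ for $i\le j$. Hence $z_1,\dots,z_k$ have margin $D_k$ and SVM direction $v_k$.

For a large integer $t$, repeat $z_j$ exactly $2^{t^{2k}-t^{2j}}$ times. Its share $w_j$ of the sample satisfies

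$$2^{t^2-t^{2j}}/k\le w_j\le2^{t^2-t^{2j}}.$$

Define $s_j$ by $M(s_j)=M_j:=t^{2j+1}$, so that $s_j\ge M_j$. Let $t\to\infty$.

We have $w_j\,\ell(M_j\langle g_{s_j},z_j\rangle)\le\ell(M_j)$ and $\ln(1/w_j)=o(M_j)$. So $\liminf\langle g_{s_j},z_j\rangle\ge1$. On the other hand, for fixed $\eta>0$ and large $t$,

$$L\big(M_j(1+\eta)G_j\big)\le\ell((1+\eta)M_j)+O\big(M_j2^{t^2-t^{2j+2}}\big)\le\ell(M_j).$$

Thus $(1+\eta)G_j\in\mathcal A_{M_j}$, and $\limsup\|g_{s_j}\|\le\|G_j\|$. Since $G_j=\|G_j\|^2z_j$, the two bounds give $\|g_{s_j}-G_j\|^2\to0$. □

### Proof of Theorem 3

**Lemma 8** *Let $F$ be convex and differentiable, and suppose $\nabla F(f_s)=-b(s)v(s)$ with $b(s)>0$ for all $s$. Then $b$ is nonincreasing, and the length of $v$ on $[s,t]$ is at most $\sqrt{\ln(t/s)\ln(b(s)/b(t))}$.*

**Proof** Let $c=\langle v(s),v(t)\rangle$. Monotonicity of the gradient gives

$$(b(s)t+b(t)s)\,c\ge b(s)s+b(t)t.$$

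With $t/s=e^x$ and $b(s)/b(t)=e^y$, this becomes

$$2(1-c)\le\frac{4\sinh(x/2)\sinh(y/2)}{\cosh((x+y)/2)}.$$

So $y\ge0$, and $\|v(s)-v(t)\|^2\le4\tanh(x/2)\tanh(y/2)\le xy$. Apply this to each interval of a partition, and use the Cauchy–Schwarz inequality. □

By the optimality condition for (1), the lemma applies to every convex $F=\phi\circ L$ with $\phi'>0$.

**Upper bound.** Let $\gamma$ be the actual margin, $\Lambda=1+\ln(1/\gamma)$ and $s^*=2\ln(2n)/\gamma$. It suffices to show that the length is $O(\sqrt{\Lambda(\Lambda+\ln n)})$. We divide the path into three ranges.

*The range $s\le\gamma$.* Take $F=L$. Its gradient is $\frac14$-Lipschitz, and $b(0):=\|\nabla L(0)\|\ge\gamma/2$. So $\ln(b(0)/b(s))\le s/\gamma$. Applying Lemma 8 on dyadic intervals bounds the length by $\sum_{j\ge0}\sqrt{2^{-j}\ln2}<3$.

*The range $\gamma\le s\le s^*$.* Again take $F=L$. Convexity gives $L(tv^*)\ge L(f_s)-b(s)t$ for $t>0$. With $M=M(s)$ and $t=(M+2)/\gamma$, we obtain

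$$1\ge b(s)\ge\frac{\gamma e^{-M}}{4(M+2)}.$$

Hence $\ln(1/b(s))\le4M$ when $M\ge\Lambda$.

Let $s_{-1}=\gamma$, and define $s_j$ by $M(s_j)=2^j\Lambda$ for $j\ge0$. Since $\gamma\le D\le1$, we have $0\le\ln(s_j/s_{j-1})\le3\Lambda$. So the length on $[s_{j-1},s_j]$ is at most $\sqrt{12\cdot2^j}\,\Lambda$.

Some $i$ has $\langle f_s,z_i\rangle\le\gamma s$, which implies $M(s)\le\gamma s+\ln2n$. Thus $s_J\ge s^*$ for the first $J\ge0$ with $2^J\Lambda\ge3\ln2n$. Summing over $j\le J$ gives $O(\sqrt{\Lambda(\Lambda+\ln n)})$.

*The range $s\ge s^*$.* Take $F=-\psi$, where $\psi(f)=\ell^{-1}(nL(f))$. This function $\psi$ is concave (Ji & Telgarsky, 2021). To verify this, move along a line on which $u_i=\langle f,z_i\rangle$ has slope $d_i$. Then

$$\ell'(\psi)\psi'=\sum_i\ell'(u_i)d_i,\qquad \ell''(\psi)\psi'^2+\ell'(\psi)\psi''=\sum_i\ell''(u_i)d_i^2.$$

The ratio $\ell'^2/\ell''=e^{\ell}-1$ is superadditive in $\ell$. So the Cauchy–Schwarz inequality gives $\ell''(\psi)\psi'^2\le\sum_i\ell''(u_i)d_i^2$, and $\psi''\le0$.

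We have $\psi(f_s)\le\gamma s$, and $\psi(tv^*)\ge\gamma t-\ln2n$ for $t\ge s^*/2$. Concavity gives $\psi(tv^*)\le\psi(f_s)+b(s)(t-s)$, and so

$$(b(s)-\gamma)(s-t)\le\ln2n.$$

Taking $t\to\infty$ and $t=s/2$ shows that $\gamma\le b(s)\le\gamma(1+s^*/s)$. Dyadic intervals again bound the length by 3.

**Exponential loss.** Take $F(f)=\ln\big(n^{-1}\sum_ie^{-\langle f,z_i\rangle}\big)$. It is convex with a 1-Lipschitz gradient, and $\gamma\le b\le1$. From $0=F(0)\ge F(f_s)+b(s)s$ and $F(f_s)\ge-\gamma s-\ln n$, we get $b(s)\le\gamma+(\ln n)/s$. As above, the ranges $s\le\gamma/2$ and $s\ge\ln(2n)/\gamma$ each contribute at most 3. One application of Lemma 8 covers the range between them.

**Lower bound.** Let $k\ge2$ be an integer and $1/k\le\delta\le1$. Put

$$B=100,\qquad A=24k\ln B,\qquad r=e^{-\delta},\qquad\theta=\sqrt\delta/2.$$

Take $N_0=B^{26k}$ copies of $z_0=(1,0,0)$, and $N_l=B^{k-l}$ copies of

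$$z_l=(-1,\ r^l,\ (-1)^l\theta r^l),\qquad l=1,\dots,k.$$

There are at most $2B^{26k}$ points. The vector $(1,2e^{\delta k},0)$ has inner product at least 1 with each of them. After halving, the points therefore lie in the unit ball and have margin at least $e^{-\delta k}/6$. Halving does not change the curve of directions, so we work with the $z_l$ themselves.

Fix $1\le j\le k$ and let $\lambda_j=N_jr^{2j}/(10A)$. Let $f=(\xi_1,\xi_2,\xi_3)$ minimize $\sum_lN_l\,\ell(\langle f,z_l\rangle)+\lambda_j\|f\|^2/2$. These fits lie on the path in the order of $j$, because $\lambda_j$ decreases. Writing $u_l=\langle f,z_l\rangle$, the score equation is

$$f=\sum_l\alpha_lz_l,\qquad\alpha_l=\frac{N_l}{\lambda_j(1+e^{u_l})}.$$

With $\beta_l=r^l\alpha_l$, it reads

$$\xi_1=\alpha_0-\sum_{l\ge1}\alpha_l,\qquad\xi_2=\sum_{l\ge1}\beta_l,\qquad\xi_3=\theta\sum_{l\ge1}(-1)^l\beta_l.$$

In particular $|\xi_3|\le\theta\xi_2$, so for $l\ge1$,

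$$(1-\theta^2)r^l\xi_2\le u_l+\xi_1\le(1+\theta^2)r^l\xi_2.\tag{8}$$

We show that $\beta_j$ dominates the other $\beta_l$, so that $\xi_3$ alternates in sign with $j$.

First, $A\le\xi_1\le2A$. Indeed,

$$\ln(N_0/\lambda_j)=(25k+j+\tfrac12)\ln B+2j\delta+\ln A\le2A,$$

so $\xi_1\le\alpha_0\le e^{2A-\xi_1}$, which forces $\xi_1\le2A$. Then $\lambda_j\alpha_0\le2A\lambda_j+\sum_{l\ge1}N_l\le2B^k$. Hence $1+e^{\xi_1}\ge B^{25k}/2$, and $\xi_1\ge A$.

Next, $u_j>0$. Otherwise $\alpha_j\ge5Ar^{-2j}$, so $r^j\xi_2\ge5A$, and (8) gives $u_j\ge\frac{15}4A-2A>0$, a contradiction. By (8) again,

$$r^j\xi_2\ge\xi_1/2\ge A/2,\qquad\text{and so}\qquad\|f\|\le4\xi_2.$$

For the later points, $\alpha_l\le N_l/\lambda_j$ gives

$$\sum_{l>j}\beta_l\le\frac{10Ar^{-j}}{99}\le\frac{20}{99}\xi_2.$$

For an earlier point $l=j-i\ge1$, (8) gives

$$u_l-u_j\ge r^j\xi_2\big[(1+i\delta)(1-\theta^2)-1-\theta^2\big]\ge\frac{i\delta A}8\ge3i\ln B.$$

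Since $u_j>0$, it follows that $\beta_l/\beta_j\le2(e^\delta B)^ie^{u_j-u_l}\le2B^{-i}$. These points contribute at most $2\xi_2/99$ in total.

Therefore $\sum_{l\ge1,\,l\ne j}\beta_l\le2\xi_2/9$, and $(-1)^j\xi_3/\|f\|\ge\theta/8$. The length of the path is at least

$$(k-1)\theta/4\ge\sqrt{k\cdot\delta k}\,/16.$$

Given $n$ and $\gamma$, take $k=\lfloor\ln(n/2)/(26\ln B)\rfloor$ and $\delta k=\min\{k,\ln(1/(6\gamma))\}$. This proves the bound when $k\ge2$. Otherwise $n$ and $1/\gamma$ are bounded by an absolute constant. The points $(1,0)$ and $(0,\frac12)$ then suffice, since their path runs from the direction $(2,1)$ to the direction $(1,2)$. □

### Proof of Theorem 4

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. We have

$$\ell(u)\ge h(p)-pu\quad(0\le p\le1),\qquad\text{with equality at }p=1/(1+e^u).\tag{9}$$

**Part (a).** Let $f$ be the current fit, $\Pi$ the orthogonal projection onto the current span, $H=H(f)$ and $H^*=\min_g H(g)$. Put

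$$p_i=\frac1{1+e^{\langle f,z_i\rangle}},\qquad Q=\frac1n\sum_ip_i,\qquad\zeta=\frac1{nQ}\sum_ip_iz_i,\qquad\rho=\|\zeta-\Pi\zeta\|^2.$$

Then $\nabla L(f)=-Q\zeta$, $\lambda f=Q\Pi\zeta$ and $\|\zeta\|\ge\langle\zeta,v^*\rangle\ge\gamma$.

**Lemma 9** *We have $\rho\ge\gamma^2(1-H^*/H)$, and the next step lowers $H$ by at least $Q^2\rho^2/(2(Q+\lambda))$.*

**Proof** Let $c=\|\Pi\zeta\|^2/\|\zeta\|^2\le1$. For every $g$,

$$L(g)\ge cL(g)\ge c\big[L(f)+\lambda\|f\|^2-Q\langle\zeta,g\rangle\big].$$

Add $\lambda\|g\|^2/2$ and minimize over $g$. This gives $H^*\ge cH$, and the first claim follows from $\rho=(1-c)\|\zeta\|^2$.

For the second claim, assume $\rho>0$. Since $\zeta$ is an average of the $z_i$, some $j$ has $\langle\zeta-\Pi\zeta,z_j\rangle\ge\rho$. Let $w=z_j-\Pi z_j$, so that $\|w\|\le1$, $w\perp f$ and $\langle\zeta,w\rangle\ge\rho$. We use two bounds familiar from boosting:

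$$\ell(u+x)-\ell(u)\le\frac{e^{-x}-1}{1+e^u},\qquad e^{-tx}\le\cosh t-x\sinh t\quad(|x|\le1).$$

For $0\le t\le\rho$ they give

$$H(f+tw)-H\le Q(\cosh t-1-\rho\sinh t)+\tfrac12\lambda t^2\le-Q\rho t+\tfrac12(Q+\lambda)t^2.$$

The last step uses $\cosh t-1-t^2/2\le t(\sinh t-t)$. Take $t=Q\rho/(Q+\lambda)$. The IVM step does at least as well. □

We next compare $Q$ with $H$. Every $g$ has either $\|g\|\ge T/2$ or $L(g)\ge e^{-T/2}/2$. In both cases $H(g)\ge\lambda T^2/8\ge\lambda$. So $\eta=\ln(1/H)$ and $\eta^*=\ln(1/H^*)$ satisfy $0<\eta\le\eta^*\le T$. By the equality in (9) and the concavity of $h$,

$$2H-L(f)=L(f)+\lambda\|f\|^2=\frac1n\sum_ih(p_i)\le Q(1+\ln(1/Q)).\tag{10}$$

Put $y=H/Q$. Since $L(f)\le H$, (10) gives $y\le1+\eta+\ln y$, and hence $y\le2(1+\eta)\le3T$. If $\eta\ge\ln n$, every individual loss is at most 1. Then $L(f)\le2Q$, and (10) gives $2y\le3+\eta+\ln y$. Also $\lambda y^2/H\le72$. So, for an absolute constant $c_4$,

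$$\frac{(Q+\lambda)H}{Q^2}=y+\frac{\lambda y^2}H\le W(\eta):=\frac{\eta+\min(\eta,\ln n)}2+c_4\ln T.$$

By Lemma 9, each step increases $\eta$ by at least $1/\Phi(\eta)$, where

$$\Phi(\eta)=\frac{2W(\eta)}{\gamma^4(1-e^{\eta-\eta^*})^2}.$$

Since $\Phi$ is increasing, a level $\bar\eta=\eta^*-\ln(1+\delta)>0$ is reached within $1+\int_0^{\bar\eta}\Phi$ steps. If $\bar\eta\le0$, no steps are needed. Using $(1-e^{-x})^{-2}\le1+2e^x/(e^x-1)^2$, we get

$$\int_0^{\bar\eta}\Phi\le\frac2{\gamma^4}\Big[\int_0^TW+\frac{2W(T)}\delta\Big],\qquad\int_0^TW=\frac{T^2}2-\frac{(T-\ln n)_+^2}4+c_4T\ln T.$$

This proves (a).

**Part (b).** Let $\gamma'\ge\gamma$ be the actual margin. With $\delta=T^{-1/2}$, condition (5) holds for small $\lambda$. Comparison with $Tv^*/\gamma'$ gives

$$H(f^{(m)})\le(1+\delta)\lambda\big(1+T^2/(2\gamma'^2)\big).$$

Hence $\|f^{(m)}\|\le(1+o(1))T/\gamma'$. Each individual loss is at most $nH(f^{(m)})$, so

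$$\min_i\langle f^{(m)},z_i\rangle\ge T-\ln n-O(\ln T)=(1-o(1))T.$$

By SVM duality, $\gamma'v^*$ is a convex combination of the $z_i$. Therefore $\langle f^{(m)}/\|f^{(m)}\|,v^*\rangle\ge1-o(1)$, uniformly.

**Part (c).** Put $a^2=\gamma^2/(1-\gamma^2)$ and $\mu=a^2/(1-a^2)<1$. The hypothesis on $\kappa$ allows us to fix $\nu$ with

$$\frac{\mu^2}{1-\mu^2}<\nu<\frac1{2\kappa}.$$

Let $M_1\ge2$ be a large constant, chosen below. For $1\le j\le m-1$ define

$$M_j=\sqrt{M_1^2+2\nu(j-1)},\qquad p_j=\frac1{1+e^{M_j}},\qquad\Gamma_j=\frac{p_j}{M_j},\qquad\omega_j=\frac{n\lambda}{2a^2\Gamma_j}.$$

The $\omega_j$ increase. Since $2\nu\kappa<1$ and $\ln n=o(T)$, we have $\omega_{m-1}\le\lambda^\epsilon$ for some fixed $\epsilon>0$ and all small $\lambda$. Put $\omega_0=0$ and $\omega_m=1$.

*The data.* Take an orthonormal basis $e_0,\dots,e_{m+1}$, and let

$$w=\sum_{j=1}^m\sqrt{\omega_j-\omega_{j-1}}\,e_j,\qquad z_\pm=aw\pm\sqrt{1-a^2}\,e_{m+1}.$$

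The sample consists of $z_+$, $z_-$ and a cluster of $n-2$ points. The cluster points are the vectors $\sum_{j=0}^{m-1}t^je_j$, normalized to unit length, at $t=0,\tau,\dots,(n-3)\tau$.

The vector $g^*=e_0+w/a$ is a positive combination of $e_0,z_+,z_-$, and has inner product 1 with each. For small $\tau>0$, its inner product with every other point exceeds 1. So it is the SVM solution, there are three support points, and the margin is $1/\|g^*\|=\gamma$.

*Reduction to $\tau=0$.* Fix $\lambda$ and let $\tau\to0$. Let $V_j=\operatorname{span}(e_0,\dots,e_j)$, with projection $\Pi_j$. By taking divided differences, we see that the span of any $j+1\le m$ cluster points converges to $V_j$. If one of $z_\pm$ is added, the span converges to $V_j+\mathbb Rz_\pm$. The objective converges locally uniformly to

$$H_0(f)=\frac{n-2}n\ell(\langle f,e_0\rangle)+\frac{\ell(\langle f,z_+\rangle)+\ell(\langle f,z_-\rangle)}n+\frac\lambda2\|f\|^2.$$

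By strong convexity, the restricted minima and minimizers converge too. We show that, under $H_0$, a cluster point is strictly better than $z_\pm$ at each of the first $m$ steps. There are finitely many comparisons, so the same then holds for small $\tau$.

*The comparisons.* On $V_j$ and on $V_j+\mathbb Rz_\pm$, the coordinate along $e_0$ separates from the rest and makes the same contribution. Let $2F_j/n$ and $2\tilde F_j/n$ be the respective minima of the remaining terms. For $j\ge1$, the shortest vector in $V_j$ with inner product $M$ with $z_\pm$ is $M\Pi_jw/(a\omega_j)$. Hence

$$F_j=\min_M\big[\ell(M)+\tfrac12\Gamma_jM^2\big]=h(p_j)-\tfrac12p_jM_j,$$

with the minimum at $M_j$. The logarithmic derivative of $1/(M(1+e^M))$ is at most $-1$, so $\Gamma_{j+1}/\Gamma_j\le e^{M_j-M_{j+1}}$. Using $M=M_j$ in the minimum for $F_{j+1}$, we obtain

$$F_{j+1}\le F_j-\tfrac12p_jM_j\big(1-e^{M_j-M_{j+1}}\big),\qquad1\le j\le m-2.\tag{11}$$

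Now add $z_+$ instead; the case of $z_-$ is symmetric. A component along $z_+-\Pi_jz_+$ only increases the penalty. It changes the inner products with $z_\pm$ to $M+t(\mu_j\pm1)$ for some $t$, where $\mu_j=\mu(1-\omega_j)$. Apply (9) to these two terms with the probabilities $p_j(1\mp\mu_j)$. The terms in $t$ cancel, and minimizing over $M$ gives

$$\tilde F_j\ge\tfrac12\big[h(p_j(1-\mu_j))+h(p_j(1+\mu_j))\big]-\tfrac12p_jM_j.$$

For $p\le1/4$ and $0\le x\le p\mu$, we have $-h''(p-x)-h''(p+x)\le2/(p(1-\mu^2))+4$. Taylor's formula then gives

$$\tilde F_j\ge F_j-\tfrac12p_j\Big(\frac{\mu^2}{1-\mu^2}+2p_j\Big).\tag{12}$$

As $M_1\to\infty$, we have $M_j(1-e^{M_j-M_{j+1}})\to\nu$ and $p_j\to0$, uniformly in $j$. So (11) and (12) give $F_{j+1}<\tilde F_j$ for $1\le j\le m-2$, once $M_1$ is large.

For $j=0$ we have $M=0$, and the same cancellation with probabilities $(1\mp\mu)/2$ gives $\tilde F_0\ge h((1-\mu)/2)>0$. This exceeds $F_1$ when $M_1$ is large. We fix such an $M_1$, depending only on $\mu$ and $\nu$.

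At the very first step, a cluster point gives a value at most $(2/n)\ln2+\lambda(1+T^2/2)$, while $z_\pm$ gives $((n-2)/n)\ln2+2\tilde F_0/n$. The former is smaller for small $\lambda$, because $n\ge4$ and $n\lambda T^2\to0$.

*The fit.* As $\tau\to0$, therefore, $f^{(m)}$ converges to

$$f=xe_0+\frac{M_{m-1}}{a\omega_{m-1}}\Pi_{m-1}w,\qquad x^2\le T^2+2.$$

We have $\langle f,g^*\rangle=x+M_{m-1}/a^2=O(T)$, while $\|f\|\ge\omega_{m-1}^{-1/2}\ge\lambda^{-\epsilon/2}$. Choosing $\tau$ small enough for each $\lambda$ completes the proof. □

### Proof of Theorem 5

Let $a=C-1$ and

$$U(\mathbf f)=-\ln\Big(\frac1a\sum_{c\ne Y}e^{-(f_Y(X)-f_c(X))}\Big).$$

Then $L(\mathbf f)=E\,\ell_a(U(\mathbf f))$ and $L(0)=\ell_a(0)$. Jensen's inequality gives $U(\theta\mathbf f)\ge\theta U(\mathbf f)$ for $0<\theta<1$. So, by Lemma 6, the closed convex sets $\mathcal A_M=\{\mathbf g:L(M\mathbf g)\le\ell_a(M)\}$ decrease in $M$. Also

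$$0\le U(M\mathbf g)/M-\min_{c\ne Y}(g_Y(X)-g_c(X))\le(\ln a)/M.$$

As in Lemma 7, their intersection is therefore the set of $\mathbf g$ with margin at least 1. The projection argument for Theorem 1 now applies unchanged. Finally, $U(\mathbf f)\le\sqrt2\,\|\mathbf f\|$, so $D\le\sqrt2$. □
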